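# Optimal Prediction Sets Below the Conformal Limit with Side Information

Claude

*Autonomous unpublished manuscript*

## Abstract

With $n$ calibration points, split conformal prediction returns the whole response space at every miscoverage level $\alpha<1/(n+1)$, and so does its moment-calibrated version. Markov's inequality applies at all levels but ignores the data. We determine what moment restrictions and calibration data can achieve together at these levels. For a nonnegative score with mean at most $\mu$, we give a closed-form threshold with finite-sample coverage at least $1-\alpha$. Up to a universal constant, it replaces the numerator of Markov's bound $\mu/\alpha$ by $\mathrm E|\bar S_n-\mu|+\mu/n$, where $\bar S_n$ is the average calibration score. For $\alpha\le1/(100n)$, this order is optimal at every nondegenerate distribution. With a known mean and finite variance, the gain is of order $\sqrt n$. For general moment restrictions, a duality theorem with dimension-free constants identifies the smallest level at which a region can be excluded. When $n\alpha\to c<1/e$, we derive the stochastically smallest limiting distribution of a valid threshold and attain it under regularity conditions. Under exchangeability alone, one reported average of $m$ external scores gives finite thresholds down to level $4/(m+1)$.

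**Keywords:** conformal prediction; moment restrictions; Markov's inequality; rare events; optimal prediction sets.

## 1 Introduction

Let $Z=(X,Y)$ take values in $\mathcal Z=\mathcal X\times\mathcal Y$. Let $s\ge0$ be a score function, fixed by conditioning on the training data, and put $S=s(Z)$. Split conformal prediction (Vovk et al., 2005) takes the $\lceil(n+1)(1-\alpha)\rceil$th smallest of $n$ calibration scores as a threshold $q$ and reports
$$C_q(x)=\{y:s(x,y)\le q\}.$$
If $\alpha<1/(n+1)$, this order statistic does not exist and the set is all of $\mathcal Y$. Vovk (2025a) calls this the fundamental limitation of conformal prediction. It matters when the tolerated failure rate is very small, or when one calibration sample serves many simultaneous tests (Bates et al., 2023).

Wang, Peng, Liu and Zou (2026) asked what known moment restrictions $\mathrm E\{h(Z)\}=0$ can contribute to conformal prediction. Their empirical likelihood weights reduce the variance of the threshold at a fixed level. The limiting prediction set is unchanged, and for $\alpha<1/(n+1)$ their threshold is again infinite. Yet one of their examples, a known score mean $\mu$, gives the finite threshold $\mu/\alpha$ at every level by Markov's inequality.

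We ask how small a valid set can be below the conformal limit when both sources of information are used. The data may seem useless there, because an event of probability $\alpha\ll1/n$ is unlikely to appear in them. However, they show how much of the mean is accounted for by ordinary scores. Only the remainder, typically of order $n^{-1/2}$, is available to the unseen tail. Combining the two sources therefore changes the order of magnitude of the prediction set.

The paper makes three contributions.

- **A data-driven Markov inequality.** We give a threshold without tuning parameters that is valid at every level. A version using a reported external average requires only exchangeability.
- **Optimality at each distribution.** For any finite family of exact or approximate moment restrictions, we determine the level at which a region can be excluded, up to universal constants. Only first moments of $h$ are needed.
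- **The optimal limiting distribution.** We find the sharp constant, which is a random variable, for all sequences with $n\alpha\to c<1/e$. A procedure with finite-sample validity attains it without knowing the data distribution.

### 1.1 Related work

Without data, the best tail bounds under moment restrictions are given by the duality theory of Chebyshev inequalities (Isii, 1962; Bertsimas and Popescu, 2005). Randomization lowers Markov's threshold but does not change its order (Ramdas and Manole, 2023). Chebyshev inequalities with estimated moments retain the limit $1/(n+1)$ (Saw et al., 1984; Stellato et al., 2017). Assuming i.i.d. sampling in place of exchangeability lowers that limit by a factor of about $e$ (Vovk, 2025b). Robust optimization has combined data with moment or shape constraints to form confidence bounds (Wang, Glynn and Ye, 2016; Lam and Mottet, 2017). We are not aware of earlier results on the optimal size of marginally valid prediction sets in the present setting.

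Several ingredients are borrowed. Applying Markov's inequality to the excess over a truncation point is elementary. Our first lemma uses a betting product of the kind studied by Waudby-Smith and Ramdas (2024). The lower bounds use contamination, as in Bahadur and Savage (1956), and convex separation in the spirit of Donoho and Liu (1991). The sharp procedure needs a mean test that is both valid and asymptotically efficient. Such tests are known (Romano and Wolf, 2000; Austern and Mackey, 2022; Zhu and Duchi, 2026), and we include a simple one.

Section 2 treats a single mean. Section 3 proves finite-sample optimality under general restrictions, and Section 4 derives the optimal limiting distribution. The proofs are in the Supplementary Material that follows the references.

## 2 A Known Mean at Small Levels

### 2.1 Thresholds and prediction sets

Throughout, $n\ge2$. Let $T_1,\dots,T_{n+1}$ be nonnegative random variables with mean at most $\mu$. They may be the scores or any nonnegative function of the data points. Let $T_{(1)}\le\dots\le T_{(n)}$ be the ordered calibration values and $\bar T_n$ their average. Set the largest value aside and define
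$$d=\mu-\frac1{n-1}\sum_{i<n}T_{(i)},\qquad v^2=\frac{\sum_{i<n}(T_{(i)}-\mu)^2}{n(n-1)},\qquad U(\mu)=\max\Big\{\frac{2\mu}n,\ d_++v\Big\}.$$
Here $d$ estimates the part of the mean that the sample leaves unexplained, and $v$ acts as its standard error. The threshold is
$$\widehat q=T_{(n)}+U(\mu)/\alpha. \tag{1}$$
When $T_i=s(Z_i)$, the prediction set is $C_{\widehat q}$.

### 2.2 Finite-sample coverage guarantees

Write
$$\Delta_n=\mathrm E|\bar T_n-\mu|+\mu/n .$$

**Theorem 1 (Data-driven Markov inequality).** *Let $T_1,\dots,T_{n+1}$ be i.i.d. and nonnegative, with $\mathrm E\,T_1\le\mu$. For every $\alpha\in(0,1)$,*
$$\mathbb P\{T_{n+1}>\widehat q\}\le\alpha .$$
*If $\alpha\le1/n$, then $\mathrm E\,\widehat q\le37\,\Delta_n/\alpha$.*

Markov's threshold is $\mu/\alpha$. If $\mathrm E\,T_1=\mu$, then $\Delta_n\to0$, so the gain is unbounded without any further assumption. If the variance $\sigma^2$ is also finite, then $\Delta_n\le\sigma/\sqrt n+\mu/n$. If $\mu$ overstates the mean by $\delta$, this bound increases by $\delta$. The mean therefore needs to be known only to accuracy $n^{-1/2}$.

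*Remark 1 (Dependence on the level).* The statistic $U(\mu)$ does not involve $\alpha$. Hence $\min\{1,U(\mu)/(T_{n+1}-T_{(n)})_+\}$ is a valid p-value for $\mu>0$, and it can be arbitrarily small. Bounding the unexplained mean with confidence $1-\alpha/2$ and applying a union bound would introduce a factor that grows with $\log(1/\alpha)$.

### 2.3 A mean reported by an external study

Suppose now that only the average of $m$ external values is reported. Put $N=n+m+1$. Let $\bar\mu(t)$ be the average of all $N$ values when the test value is replaced by $t$, and define
$$\widehat I=\Big\{t\ge0:\ t\le T_{(n)}+\frac{N\,U(\bar\mu(t))}{\alpha(m+1)}\Big\}.$$

**Theorem 2 (External averages).** *If the $N$ values are nonnegative and exchangeable, then $\mathbb P\{T_{n+1}\notin\widehat I\}\le\alpha$. If they are i.i.d. with mean $\mu$ and $4/(m+1)\le\alpha\le1/n$, then $\mathrm E\sup\widehat I\le100\,\Delta_n/\alpha$.*

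A single reported number thus extends the range of finite thresholds from order $1/n$ to order $1/m$. The size bound has the same order as with a known mean.

## 3 Optimality under General Moment Restrictions

### 3.1 The critical level of a region

Let $h:\mathcal Z\to\mathbb R^r$, let $\mathcal B\subseteq\mathbb R^r$ be convex, and define
$$\mathcal P=\{Q:\ Q\|h\|<\infty,\ Qh\in\mathcal B\},$$
where $Qh=\int h\,dQ$. Exact restrictions correspond to $\mathcal B=\{0\}$, and larger sets describe approximate ones.

A prediction set is a random subset $\widehat C$ of $\mathcal Z$, computed from i.i.d. points $Z_1,\dots,Z_n$ and possibly randomized. It need not be based on the score. We call it *valid* if $\mathbb P_Q\{Z_{n+1}\notin\widehat C\}\le\alpha$ for all $Q\in\mathcal P$. Singletons and the events considered below are assumed measurable. Unless indicated otherwise, probabilities refer to the true distribution $P\in\mathcal P$, and $P_n$ is the empirical measure.

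Let $\mathcal M$ be the class of everywhere nonnegative functions $f=a+\lambda^\top h$ for which
$$\mu(f)=a+\sup_{b\in\mathcal B}\lambda^\top b$$
is finite. Then $Qf\le\mu(f)$ on $\mathcal P$. Classical moment theory bounds the probability of a region $A$ by minimizing $\mu(f)$ subject to $f\ge1$ on $A$. With data, the relevant quantities are
$$\Delta_n(f)=\mathrm E|P_nf-\mu(f)|+\frac{\mu(f)}n,\qquad \rho_n(A)=\inf\{\Delta_n(f):f\in\mathcal M,\ f\ge1\text{ on }A\}.$$

**Theorem 3 (Duality with calibration data).** *Suppose that no nontrivial linear combination of the coordinates of $h$ is $P$-almost surely constant. For every measurable $A$ and every $\alpha\le1/n$,*
$$1-\frac{37\rho_n(A)}\alpha\ \le\ \sup_{\widehat C\text{ valid}}\mathbb P\{\widehat C\cap A=\varnothing\}\ \le\ 5\sqrt{\frac{\alpha}{\rho_n(A)}}.$$

Thus $A$ can be excluded with high probability when $\alpha\gg\rho_n(A)$, and only with small probability when $\alpha\ll\rho_n(A)$. The constants do not depend on $n$, $r$, $h$, $\mathcal B$ or $P$.

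The choice $f\equiv1$ gives $\rho_n(A)\le1/n$, which is the conformal limit. If $h$ depends only on $x$ and $A$ contains a point $(x,y)$ for every $x$, then every feasible $f$ is at least one everywhere, and $\rho_n(A)=1/n$. Covariate moments therefore cannot change the order of the limit for such regions.

For a $\sigma$-finite measure on $\mathcal Y$, let $|\cdot|$ denote size and put $\mathcal L(q)=\mathrm E|C_q(X)|$. Write $\widehat C(x)=\{y:(x,y)\in\widehat C\}$.

**Corollary 1 (Optimal prediction-set size).** *Let $h=s$ have range $[0,\infty)$, let $\mathcal B$ be $\{\mu\}$ or $[0,\mu]$, and suppose $S$ is not almost surely constant. If $\alpha\le1/(100n)$, every valid set satisfies*
$$\mathrm E|\widehat C(X_{n+1})|\ge\tfrac12\,\mathcal L\big(\Delta_n/(100\alpha)\big).$$
*For a squared residual $s(x,y)=\{y-\eta(x)\}^2$ on $\mathcal Y=\mathbb R$, the smallest attainable expected length lies between $0.1\sqrt{\Delta_n/\alpha}$ and $13\sqrt{\Delta_n/\alpha}$. The threshold (1) satisfies the upper bound.*

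Chebyshev's interval has length $2\sqrt{\mu/\alpha}$. With a known mean squared error and a finite fourth moment of the residual, the optimal length is smaller by a factor of order $n^{1/4}$.

### 3.2 Learning the moment function

The lower bound in Theorem 3 applies (1) to $T_i=f(Z_i)$. This is valid for every $f\in\mathcal M$, but the best $f$ may depend on $P$. It can be learned at a cost that is at most linear in $r$.

**Theorem 4 (Adaptation).** *There is a universal constant $C$ with the following property. Let $n\ge Cr$, $\alpha\le1/n$ and $A_1\supseteq A_2\supseteq\cdots$. There is one valid set $\widehat C$ such that, for every $P\in\mathcal P$ and every $j$ with $\rho_n(A_j)\le\alpha/(Cr)$,*
$$\mathbb P\{\widehat C\cap A_j=\varnothing\}\ge3/4 .$$

Taking $A_j=\{s>t_j\}$ for an increasing grid adapts both the moment function and the threshold.

## 4 Asymptotic Distribution of the Optimal Threshold

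In this section $\mathcal B=\{0\}$, the function $h$ and the distribution $P$ are fixed, and $\Sigma=P(hh^\top)$ is finite and positive definite. Write $\|\lambda\|_\Sigma^2=\lambda^\top\Sigma\lambda$. The level $\alpha=\alpha_n$ satisfies
$$n\alpha\to c\in[0,1/e).$$
When $c=0$, it may tend to zero arbitrarily fast. Let $\Phi$ and $\phi$ be the standard normal distribution function and density.

### 4.1 A bound for all valid prediction sets

For $u>0$, define
$$m_c(u)=\inf_{y>0:\ e^{cy}<y}\big\{\Phi^{-1}(e^{cy}/y)+yu\big\},\qquad H_c(u)=\Phi(m_c(u)).$$
The function $m_c$ is finite and concave, so $H_c$ is continuous on $(0,\infty)$. For a region $A$, put
$$\kappa(A)=\inf\{\|\lambda\|_\Sigma:\ \lambda^\top h\text{ is bounded below, and }\lambda^\top h\ge1\text{ on }A\}.$$

**Theorem 5 (Sharp exclusion bound).** *If $\alpha\sqrt n/\kappa(A_n)\to u\in(0,\infty)$, then every sequence of valid sets satisfies*
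$$\limsup_n\mathbb P\{\widehat C\cap A_n=\varnothing\}\le H_c(u).$$

The formula reflects contamination of $A_n$ with mass $\alpha y$. The calibration sample misses this mass with probability about $e^{-cy}$. In that event, its only trace is a shift of $yu$ standard errors in the sample moments.

### 4.2 Attaining the bound

Define
$$\sigma_*=\inf\{\|\lambda\|_\Sigma:\ s-\lambda^\top h\text{ is bounded above}\}.$$
The construction uses a function $\tau:(0,\infty)\to[0,1)$. If $c=0$, take $\tau\equiv0$. If $c>0$, put $R=\Phi/\phi$ and let $\tau(\cdot)$ be the inverse of
$$x(\tau)=(1-\tau)\,R\big(\Phi^{-1}(ce^\tau/\tau)\big),\qquad ce^\tau<\tau<1. \tag{2}$$
Lemma S4 shows that this inverse exists. Put $w(x)=x/\{1-\tau(x)\}$ and $L=n^{2/5}$, and let
$$\Phi_n(z)=\begin{cases}\Phi(z)+n^{-1/11},&z>-\log n,\\ 1/n,&z\le-\log n.\end{cases}$$

The procedure has three steps.

- From $\lceil\sqrt n\rceil$ pilot points, compute the second-moment matrix $\widetilde\Sigma$ of $h$. Among functions $f=\mu+\lambda^\top h$ with $f\ge s$ and $\mu\le\log n$, choose one that minimizes $\widetilde\sigma=\|\lambda\|_{\widetilde\Sigma}$ to within $1/n$.
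- On the other $k$ points, compute $T_i=f(Z_i)$, their average $\bar T$, their sample standard deviation $\widehat\sigma$, and $V=\sqrt k(\mu-\bar T)/\widehat\sigma$.
- Report $C_{\widehat q^*}$, where, with an empty supremum read as zero,
$$\widehat q^*=L+\frac{\widetilde\sigma}{\alpha\sqrt k}\ \sup_{0<x\le\sqrt k\mu/\widetilde\sigma}\ w(x)\Big[e^{-\tau(x)}\,\Phi_n\big(V-x\widetilde\sigma/\widehat\sigma\big)-k\alpha\Big]_+ . \tag{3}$$

Set $\widehat q^*=\infty$ if no such $f$ exists, if $\widetilde\sigma=0$, if $\widehat\sigma<1/\log n$, if $\max_iT_i>L$, or if $n$ is below the universal constant $n_0$ of Lemma S5.

**Theorem 6 (Attainment).** *The set $C_{\widehat q^*}$ is valid for every $n$. If $P\|h\|^3<\infty$ and $0<\sigma_*<\infty$, then for every $u>0$,*
$$\liminf_n\mathbb P\{\alpha\sqrt n\,\widehat q^*\le\sigma_*u\}\ge H_c(u).$$

The two theorems match when the score is expressed on the scale at which the moments grow.

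**Corollary 2 (Optimal limiting distribution).** *Suppose in addition that*
$$t\,\kappa(\{s>t\})\to\sigma_*\quad\text{as }t\to\infty. \tag{4}$$
*Then, for every sequence of valid thresholds $\widetilde q$ and every $u>0$,*
$$\limsup_n\mathbb P\{\alpha\sqrt n\,\widetilde q\le\sigma_*u\}\ \le\ H_c(u)\ =\ \lim_n\mathbb P\{\alpha\sqrt n\,\widehat q^*\le\sigma_*u\}.$$

No regularity is required of the competing threshold, and it may be designed for the particular distribution $P$.

For a known score mean, take $h=s-\mu$ with $s$ of range $[0,\infty)$. Then $\sigma_*$ is the standard deviation $\sigma$ of $S$, and $\kappa(\{s>t\})=\sigma/(t-\mu)$ for $t>\mu$. Hence (4) holds. If $c=0$, substituting $y=x/u$ in $m_0$ gives
$$\frac{\alpha\sqrt n\,\widehat q^*}{\sigma}\ \xrightarrow{d}\ \sup_{x>0}\,x\,\Phi(\xi-x),\qquad \xi\sim N(0,1).$$
This limit has median about $0.17$. The simpler threshold (1) has limit $1+\xi_+$.

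Next, let $\varepsilon$ be a residual with range $\mathbb R^p$, let $s=\|\varepsilon\|^{2j}$, and suppose that all its moments up to degree $2j$ are known. The inequality $\limsup_t t\kappa(\{s>t\})\le\sigma_*$ follows from the definitions. Conversely, a polynomial with bounded coefficients that is at least $t$ on $\{s>t\}$ has leading form at least $\{1-o(1)\}s$. Multiplying it by any fixed number above one makes it feasible for $\sigma_*$ when $t$ is large, so (4) holds. For a scalar residual with known mean zero and variance one,
$$\sigma_*^2=\mathrm E\varepsilon^4-1-(\mathrm E\varepsilon^3)^2 .$$
The highest known moment determines the order of the set, and the lower moments reduce the constant.

*Remark 2 (The boundary $1/e$).* Consider reporting $C_L$ if all calibration scores are at most $L$, and $\mathcal Y$ otherwise (compare Vovk, 2025b). Its miscoverage is at most $\sup_\epsilon\epsilon(1-\epsilon)^n\le1/(en)$. For $\alpha\ge1/(en)$, light-tailed scores therefore admit thresholds $o_p(\sqrt n)$ without side information. The restriction $c<1/e$ in Corollary 2 is necessary for a nondegenerate limit.

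## 5 Concluding Remarks

Below the conformal limit, moment restrictions and calibration data together give sets of smaller order than either gives alone. In the classical moment problem, a dominating function is charged its mean. With data, it is charged the error with which the sample reproduces that mean.

The finite-sample constants have not been optimized, and no numerical study is reported. The corrections in (3) decay slowly, so that procedure serves to identify the optimum, while (1) is the one suited to moderate samples. It remains open whether the factor $r$ in Theorem 4 is necessary, and what the sharp limit is for an external average with $m\alpha$ bounded.

# Supplementary Material

## S1 Proofs

### S1.1 The data-driven Markov inequality (Theorem 1)

**Lemma S1.** *Let $T_1',\dots,T_{n-1}'$ be nonnegative with mean $\mu-\theta$, where $\theta>0$. Suppose they are i.i.d. or sampled without replacement from a finite population. Compute $U=U(\mu)$ with these values in place of $T_{(1)},\dots,T_{(n-1)}$. Then $\mathbb P\{U\le u\}\le u/\theta$ for all $u>0$.*

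*Proof.* We may assume $u\ge2\mu/n$, so that $x_i=(T_i'-\mu)/(nu)\ge-1/2$. On this range $\log(1+x)\ge x-x^2$. If $U\le u$, then $d/u+v^2/u^2\le(d_++v)/u\le1$. Hence
$$\sum_i\log(1+x_i)\ge-\frac{n-1}n\Big(\frac du+\frac{v^2}{u^2}\Big)\ge(n-1)\log\Big(1-\frac1n\Big).$$
Put $p=\theta/(nu)\le1/2$. By independence, or by Maclaurin's inequality for sampling without replacement, $\mathrm E\prod_i(1+x_i)\le(1-p)^{n-1}$. Markov's inequality gives
$$\mathbb P\{U\le u\}\le\frac{(1-p)^{n-1}}{(1-1/n)^{n-1}}\le\frac1{np}=\frac u\theta,$$
because $p(1-p)^{n-1}$ is largest at $p=1/n$. ∎

**Lemma S2.** *Let $G=\{\sum_{i\le n}(T_i-\mu)^2\}^{1/2}$. If $\alpha\le1/n$, then*
$$\alpha\widehat q\le2|\bar T_n-\mu|+5G/n+3\mu/n .$$
*For i.i.d. values, $\mathrm E\,G\le7n\,\mathrm E|\bar T_n-\mu|$.*

*Proof.* We have $T_{(n)}\le\mu+G$ and $v\le2G/n$. The identity $(n-1)d=n(\mu-\bar T_n)+T_{(n)}-\mu$ gives $d_+\le2|\bar T_n-\mu|+2G/n$. Substitution in (1) proves the first claim.

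Put $D=\mathrm E|\bar T_n-\mu|$, so that $|\mathrm E\,T_1-\mu|\le D$. Khintchine's inequality with constant $\sqrt2$, followed by symmetrization, gives
$$\mathrm E\Big\{\sum_i(T_i-\mathrm E\,T_1)^2\Big\}^{1/2}\le2\sqrt2\ \mathrm E\Big|\sum_i(T_i-\mathrm E\,T_1)\Big|\le4\sqrt2\,nD.$$
By the triangle inequality, $\mathrm E\,G\le4\sqrt2\,nD+\sqrt nD\le7nD$. ∎

*Proof of Theorem 1.* Attach independent uniform variables to the $T_i$ and order the pairs lexicographically. Condition on the largest calibration pair, and call its first coordinate $a$. The other $n-1$ pairs are then i.i.d. from the original law conditioned to lie below that pair. Let $\mu_0\le a$ be the mean of their first coordinate.

For a fresh observation $T$, the expectation of $T-\mu_0$ over the event of lying below the pair is zero. On the complementary event, $T\ge a$. Therefore
$$\theta:=\mu-\mu_0\ge\mathrm E(T-\mu_0)\ge\mathrm E(T-a)_+ .$$
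If $\theta=0$, then $T_{n+1}\le a$ almost surely. Otherwise, apply Lemma S1 conditionally on $T_{n+1}$ to obtain
$$\mathbb P\{U<\alpha(T_{n+1}-a)\}\le\frac{\alpha\,\mathrm E(T-a)_+}\theta\le\alpha .$$
Averaging over the largest pair proves coverage. Taking expectations in Lemma S2 gives $\alpha\,\mathrm E\,\widehat q\le37D+3\mu/n\le37\Delta_n$. ∎

### S1.2 External averages (Theorem 2)

*Proof.* Break ties at random. Condition on the ordered values $x_1\le\dots\le x_N$ and on the rank $J$ of the largest calibration value. The other calibration ranks form a sample without replacement from $\{1,\dots,J-1\}$. Whatever that sample is, each $j>J$ is the test rank with probability $1/(m+1)$.

The overall average $\bar\mu=\bar\mu(T_{n+1})$ is fixed by the conditioning. If $\mu_0$ is the average of $x_1,\dots,x_{J-1}$, then
$$\theta:=\bar\mu-\mu_0\ge\frac1N\sum_{j>J}(x_j-x_J).$$
There is no miscoverage if $\theta=0$. Otherwise, Lemma S1 bounds the conditional miscoverage by
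$$\frac1{m+1}\sum_{j>J}\frac{\alpha(m+1)(x_j-x_J)}{N\theta}\le\alpha .$$

For the size bound, note that $U(\cdot)$ is 2-Lipschitz and $\bar\mu(t)=\bar\mu(0)+t/N$. The conditions on $\alpha$ give $2/\{\alpha(m+1)\}\le1/2$ and $N/(m+1)\le5/4$. Thus every $t\in\widehat I$ satisfies
$$t\le T_{(n)}+\frac{5}{4\alpha}U(\bar\mu(0))+\frac t2,$$
and hence $t\le\frac52\{\widehat q+2|\bar\mu(0)-\mu|/\alpha\}$. The mean absolute error of an i.i.d. average is nonincreasing in the sample size, so $\mathrm E|\bar\mu(0)-\mu|\le\Delta_n$. Theorem 1 gives $\mathrm E\sup\widehat I\le\frac52\cdot39\,\Delta_n/\alpha$. ∎

### S1.3 Duality and prediction-set size (Theorem 3 and Corollary 1)

Let $\mathcal G=\{g:\ |g|\le1/2,\ Pg=0,\ Pg^2\le1/(16n)\}$, and let $P_g$ have density $1+g$ with respect to $P$.

**Lemma S3.** *Under the assumptions of Theorem 3, let $0<y<\rho_n(A)/6$. There are $g\in\mathcal G$ and a finitely supported probability measure $\nu$ such that $Q_{g,\nu}=(nP_g+\nu)/(n+1)$ belongs to $\mathcal P$ and satisfies $Q_{g,\nu}(A)\ge y$.*

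*Proof.* Consider the convex set
$$\mathcal K=\{(Q_{g,\nu}h-b,\ t):\ g\in\mathcal G,\ b\in\mathcal B,\ t\le\nu(A)/(n+1)\}\subseteq\mathbb R^{r+1},$$
where $\nu$ ranges over finitely supported probability measures. It suffices to show that $(0,y)\in\mathcal K$. If this fails, there is $(\lambda,\lambda_0)\ne0$ with
$$\lambda_0t-\lambda^\top(Q_{g,\nu}h-b)\le\lambda_0y\quad\text{throughout }\mathcal K .$$
Since $t$ is unbounded below, $\lambda_0\ge0$. If $\lambda_0=0$, the choices $g=0$, $b=Ph$ and $\nu=\delta_z$ give $\lambda^\top h(z)\ge\lambda^\top Ph$ for every $z$. Then $\lambda^\top h$ is almost surely constant, which is excluded. We may therefore take $\lambda_0=1$.

The inequality shows that $\beta=\sup_{b\in\mathcal B}\lambda^\top b$ is finite. Put $\varphi=\lambda^\top h-\beta$, so that $P\varphi\le0$. Taking $\nu=\delta_z$ gives
$$\mathbf 1_A(z)\le\varphi(z)+(n+1)y+nP\varphi+nP(g\varphi),\qquad z\in\mathcal Z,\ g\in\mathcal G. \tag{S1}$$

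To choose $g$, let $\chi=\operatorname{sign}(P_n\varphi-P\varphi)$ and $\gamma(z)=\mathrm E(\chi\mid Z_1=z)-\mathrm E\chi$. Then $|\gamma|\le2$ and $P\gamma=0$. The variables $\gamma(Z_i)$ are mutually orthogonal projections of $\chi$, so $nP\gamma^2\le1$. By symmetry,
$$P(\gamma\varphi)=\mathrm E|P_n\varphi-P\varphi|=:D.$$
Hence $g=-\gamma/4$ belongs to $\mathcal G$, and (S1) becomes
$$f:=\varphi+\mu\ge\mathbf 1_A,\qquad \mu=(n+1)y-n(|P\varphi|+D/4).$$
Thus $f\in\mathcal M$ and $\mu(f)=\mu\ge Pf\ge0$. It follows that
$$\rho_n(A)\le\Delta_n(f)\le D+|P\varphi|+\frac\mu n\le\frac{4(n+1)y}n\le6y,$$
a contradiction. ∎

*Proof of Theorem 3.* Let $f\in\mathcal M$ satisfy $f\ge1$ on $A$. By Theorem 1, the set $\{f\le\widehat q\}$ computed from $T_i=f(Z_i)$ and $\mu=\mu(f)$ is valid. It misses $A$ when $\widehat q<1$, and $\mathbb P\{\widehat q\ge1\}\le37\Delta_n(f)/\alpha$. Optimizing over $f$ proves the first inequality.

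Now let $\widehat C$ be valid, put $E=\{\widehat C\cap A=\varnothing\}$, and take $Q=Q_{g,\nu}$ from Lemma S3. Since $Q^n\ge e^{-1}P_g^n$,
$$\alpha\ge Q(A)\,\mathbb P_Q(E)\ge ye^{-1}\,\mathbb P_{P_g}(E).$$
Also $P\{1/(1+g)\}=1+P\{g^2/(1+g)\}\le1+1/(8n)$. The Cauchy–Schwarz inequality gives
$$\mathbb P(E)^2\le e^{1/8}\,\mathbb P_{P_g}(E)\le e^{9/8}\alpha/y .$$
Let $y\uparrow\rho_n(A)/6$ and use $6e^{9/8}<25$. ∎

*Proof of Corollary 1.* Here $\mathcal M=\{a+\lambda s:a,\lambda\ge0\}$ and $\Delta_n(a+\lambda s)=a/n+\lambda\Delta_n$. Hence
$$\rho_n(\{z\})=\min\{1/n,\ \Delta_n/s(z)\}.$$
By Theorem 3, each $z$ with $s(z)\le\Delta_n/(100\alpha)$ belongs to $\widehat C$ with probability at least $1/2$. Fubini's theorem gives the first claim. For squared residuals, $\mathcal L(q)=2\sqrt q$, and the upper bound follows from Theorem 1 and Jensen's inequality. ∎

### S1.4 Learning the moment function (Theorem 4)

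*Proof.* Form $K+1$ disjoint blocks of size $b=\lfloor n/(K+1)\rfloor$, where $K=\lceil C_1r\rceil$ and $C_1$ is chosen below. For $C$ large enough, $b\ge2$. Call a block *good for $f$* if the values $T_i=f(Z_i)$ on that block satisfy
$$\max\{|\bar T_b-\mu(f)|,\ G/b,\ \mu(f)/b\}<\alpha/10 ,$$
with $G$ as in Lemma S2. By that lemma, a good block gives $\widehat q<1$, and a block fails to be good with probability at most $80\Delta_b(f)/\alpha$.

Goodness is determined by four polynomial inequalities of bounded degree in the parameter $(a,\lambda,\mu(f))\in\mathbb R^{r+2}$ and the values of $h$. Such a class of events has VC dimension $O(r)$ (Goldberg and Jerrum, 1995). By the VC inequality, a universal $C_1$ ensures the following with probability at least $0.95$. Simultaneously for all $f$, the fraction of good blocks among the first $K$ is within $0.04$ of its expectation.

For each $j$, fix a countable subset of $\{f\in\mathcal M:f\ge1\text{ on }A_j\}$ that is dense in the parameter. By continuity, restricting to it does not change $\rho_n(A_j)$. Select the smallest $j$, and then the first $f$ in its subset, for which at least $90\%$ of the first $K$ blocks are good. Report $\{f\le\widehat q\}$, with $\widehat q$ computed from the last block. Report $\mathcal Z$ if nothing is selected. Theorem 1, applied conditionally on the first $K$ blocks, shows that this set is valid.

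Absolute first moments of centred i.i.d. sums increase with the number of terms. Together with $|Pf-\mu(f)|\le\mathrm E|P_nf-\mu(f)|$, this gives
$$\Delta_b(f)\le3(n/b)\Delta_n(f)\le6(K+1)\Delta_n(f).$$
Suppose $\rho_n(A_j)\le\alpha/(Cr)$. For $C$ large enough, some candidate for $A_j$ has good blocks with probability at least $0.94$. On the event above, the selected index is then at most $j$. The last block is good for the selected function with conditional probability at least $0.86$, and in that case $A_j$ is excluded. Finally, $0.95\times0.86>3/4$. ∎

### S1.5 The sharp exclusion bound (Theorem 5)

*Proof.* Write $\|v\|_*^2=v^\top\Sigma^{-1}v$. Consider the finitely supported nonnegative measures $\nu$ with $\nu(A_n)\ge1$ and total mass $|\nu|\le1+1/n$. The vectors $\nu h$ form a convex set, which is nonempty for large $n$. Let $D_n$ be its distance from zero in $\|\cdot\|_*$.

If $D_n>0$, separation gives $\lambda$ with $\|\lambda\|_\Sigma=1$ and $\lambda^\top\nu h\ge D_n$ for all such $\nu$. Taking $\nu=\delta_z$ shows that $\lambda^\top h\ge D_n$ on $A_n$. Taking $\nu=\delta_z+\delta_{z'}/n$ with $z'$ arbitrary shows that $\lambda^\top h$ is bounded below. Thus $D_n\le1/\kappa(A_n)$, and we can choose $\nu_n$ with
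$$\alpha\sqrt n\,\|\nu_nh\|_*\le u+o(1).$$

Fix $y$ with $e^{cy}<y$. Put $\epsilon_n=\alpha y|\nu_n|$ and $v_n=\alpha y\,\nu_nh/(1-\epsilon_n)$. Let $h_n$ be $h\mathbf 1(\|h\|\le n^{1/4})$ centred under $P$. Both $\Gamma_n=P(hh_n^\top)$ and $P(h_nh_n^\top)$ tend to $\Sigma$. The function $g_n=-h_n^\top\Gamma_n^{-1}v_n$ therefore satisfies
$$Pg_n=0,\qquad P(g_nh)=-v_n,\qquad \sup|g_n|\to0,\qquad \limsup_n nPg_n^2\le(yu)^2 .$$
Consequently $Q_n=(1-\epsilon_n)P_{g_n}+\alpha y\,\nu_n$ belongs to $\mathcal P$ for large $n$.

Let $E_n=\{\widehat C\cap A_n=\varnothing\}$. Validity under $Q_n$ gives
$$\alpha\ge\alpha y(1-\epsilon_n)^n\,\mathbb P_{P_{g_n}}(E_n),$$
so $\limsup_n\mathbb P_{P_{g_n}}(E_n)\le e^{cy}/y$.

Pass to a subsequence attaining $\limsup_n\mathbb P(E_n)$ along which $nPg_n^2\to b^2$, with $0\le b\le yu$. A Taylor expansion and the Lindeberg theorem show that $\sum_i\log\{1+g_n(Z_i)\}$ converges under $P$ to $N(-b^2/2,b^2)$. The Neyman–Pearson lemma and Le Cam's third lemma then give
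$$\limsup_n\mathbb P(E_n)\le\Phi\{\Phi^{-1}(e^{cy}/y)+yu\}.$$
Taking the infimum over $y$ proves the theorem. ∎

### S1.6 Attainment (Theorem 6 and Corollary 2)

Theorem 5 uses contamination at one score level. The next inequality ensures that the same bound is attainable when the contamination is spread over many levels.

**Lemma S4.** *The function $\tau(\cdot)$ is well defined, and $w(x)\le C_c(1+x)$ for a constant $C_c$. For all $u,x>0$,*
$$\Phi(m_c(u)-x)\le e^{\tau(x)}\{c+u/w(x)\}. \tag{S2}$$

*Proof.* For $c=0$, the inequality is trivial if $x\le u$. If $x>u$, take $y=x/u$ in the definition of $m_0$.

Let $c>0$. The domain in (2) is an interval $(\tau_-,1)$. On it, $z(\tau)=\Phi^{-1}(ce^\tau/\tau)$ decreases from $\infty$ to $\Phi^{-1}(ce)$, and differentiation gives $z'=-x(\tau)/\tau$. Since $R$ is increasing,
$$x'(\tau)\le-R(z(\tau))<0 .$$
Thus $x(\tau)$ decreases from $\infty$ to $0$, and so does $\bar u(\tau)=cx(\tau)/\tau$. The function $w=R(z)=x/(1-\tau)$ is bounded for $x\le1$ and is $O(x)$ for $x\ge1$.

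Define
$$\ell(\tau,u)=e^\tau\{c+u/R(z(\tau))\},\qquad F(\tau,u)=x(\tau)+\Phi^{-1}(\ell(\tau,u)),$$
with $F=\infty$ when $\ell\ge1$. Inequality (S2) states that $F(\tau,u)\ge m_c(u)$.

Substitution gives $\ell(\tau,\bar u(\tau))=\Phi(z(\tau))$, and hence
$$F(\tau,\bar u(\tau))=z(\tau)+\tau\bar u(\tau)/c. \tag{S3}$$
At this point $\partial_uF=e^\tau/\Phi(z)=\tau/c$. Differentiating (S3) and using $z'=-\bar u/c$ shows that $\partial_\tau F(\tau,\bar u(\tau))=0$.

Let $I=\phi\circ\Phi^{-1}$, which is concave. Where $F$ is finite, $\partial_\tau F$ has the sign of
$$J(\tau,u)=x'(\tau)\,I(\ell(\tau,u))+\partial_\tau\ell(\tau,u).$$
This function is convex in $u$, because $x'<0$ and $\ell$ is affine in $u$. It vanishes at $\bar u(\tau)$. Since $\Phi^{-1}(ce^\tau)<z(\tau)$, we also have
$$J(\tau,0)=ce^\tau\Big\{1+\frac{x'(\tau)}{R(\Phi^{-1}(ce^\tau))}\Big\}<0 .$$
Hence $J<0$ for $u<\bar u(\tau)$, and $J>0$ for $u>\bar u(\tau)$ wherever it is defined.

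Fix $u>0$ and choose $\tau_0$ with $\bar u(\tau_0)=u$. The map $F(\cdot,u)$ is continuous into $(-\infty,\infty]$. It is finite and decreasing to the left of $\tau_0$, and increasing to the right wherever it is finite. Its minimum is therefore at $\tau_0$. By (S3), that minimum is the expression defining $m_c(u)$ evaluated at $y=\tau_0/c$, so it is at least $m_c(u)$. ∎

**Lemma S5.** *There is a universal $n_0\ge6$ with the following property. Let $n\ge n_0$ and $n/2\le k\le n$, and let $T_1,\dots,T_k$ be i.i.d. in $[0,L]$ with mean $\mu_0$. For every $p>0$,*
$$\mathbb P\Big\{\widehat\sigma\ge1/\log n,\ \ \Phi_n\big(\sqrt k(\mu_0-\bar T)/\widehat\sigma\big)\le p\Big\}\le p .$$

*Proof.* Since $\Phi_n$ is nondecreasing, it suffices to show that
$$E_z=\{\widehat\sigma\ge1/\log n,\ \sqrt k(\mu_0-\bar T)/\widehat\sigma\le z\}$$
has probability at most $\Phi_n(z)$ for each $z$. Let $\sigma_0$ be the standard deviation of $T_1$. Theorem 10 of Maurer and Pontil (2009) gives
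$$\mathbb P\Big\{|\widehat\sigma-\sigma_0|>L\sqrt{4\log n/(k-1)}\Big\}\le2n^{-2}.$$
If $\sigma_0<1/(2\log n)$, it follows that $\mathbb P(E_z)\le2n^{-2}\le\Phi_n(z)$ for large $n$.

Otherwise, outside the same exceptional event, $\widehat\sigma/\sigma_0=1+O(n^{-1/10}\log^{3/2}n)$. The Berry–Esseen error for $\sqrt k(\mu_0-\bar T)/\sigma_0$ is at most $L/(\sigma_0\sqrt k)=O(n^{-1/10}\log n)$. Since $\sup_z|\Phi((1+\eta)z)-\Phi(z)|=O(|\eta|)$, we obtain $\mathbb P(E_z)\le\Phi(z)+n^{-1/11}$ for large $n$.

For $z\le-\log n$, apply Bernstein's inequality at $(\log n)/2$ standard errors. For large $n$ it gives
$$\mathbb P(E_z)\le\exp(-\log^2n/10)+2n^{-2}\le1/n.$$
All constants in this argument are universal. ∎

*Proof of Theorem 6.* We first prove validity. Fix $Q\in\mathcal P$ and condition on the pilot points. We may assume $n\ge n_0$, that $f$ exists and that $\widetilde\sigma>0$. Since $s\le f$, it suffices to bound $\mathbb P_Q\{f(Z_{n+1})>\widehat q^*\}$.

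Put $\epsilon=Q(f>L)$. The probability is zero if $\epsilon$ is $0$ or $1$. Otherwise let $\mu_0=Q(f\mid f\le L)$ and $\theta=\mu-\mu_0$. Because $Qf=\mu$ and $0\le\mu_0\le L$,
$$0<Q(f-L)_+\le\theta\le\mu .$$
Evaluate (3) at $x_0=\sqrt k\theta/\widetilde\sigma$, and write $\tau_0=\tau(x_0)$. For $t>0$, the event $\widehat q^*<L+t$ implies that all $T_i\le L$, that $\widehat\sigma\ge1/\log n$, and that
$$\Phi_n\big(\sqrt k(\mu_0-\bar T)/\widehat\sigma\big)\le\alpha e^{\tau_0}\{k+(1-\tau_0)t/\theta\}.$$
The first of these events has probability at most $e^{-k\epsilon}$. Conditionally on it, Lemma S5 applies. Thus
$$\mathbb P_Q\{\widehat q^*<L+t\}\le\alpha e^{\tau_0-k\epsilon}\{k+(1-\tau_0)t/\theta\}.$$
Integrating over $t=f(Z_{n+1})-L>0$ bounds the miscoverage by
$$\alpha e^{\tau_0-k\epsilon}(1+k\epsilon-\tau_0)\le\alpha .$$

We now turn to the limit under $P$. Since $\widetilde\Sigma\to\Sigma$ in probability and $\log n\to\infty$, both $\widetilde\sigma$ and the selected $\|\lambda\|_\Sigma$ tend to $\sigma_*$ in probability. In particular $\lambda=O_p(1)$. This vector is independent of the remaining data, so $\widehat\sigma\to\sigma_*$ in probability and $V\to N(0,1)$ in distribution. The third moment gives $\max_iT_i=O_p(n^{1/3})$. Hence (3) applies with probability tending to one.

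Fix $u>0$ and work on the event $V\le m_c(u)$, whose probability tends to $H_c(u)$. Choose $K$ so large that
$$C_c(1+x)\,\Phi(m_c(u)-x/2)\le u\quad\text{for all }x>K.$$
For $x\le K$, use (S2), boundedness of $w$, and the limits $k\alpha\to c$ and $\widetilde\sigma/\widehat\sigma\to1$. These show that the expression inside the supremum in (3) is at most $u+o_p(1)$, uniformly in $x$.

For $x>K$, when $\widetilde\sigma/\widehat\sigma\ge1/2$, that expression is at most
$$C_c(1+x)\,\Phi_n(m_c(u)-x/2)\le u+O(n^{-1/11}\log n)+O_p(n^{-1/2}\log n).$$
Here the first branch of $\Phi_n$ applies only for $x=O(\log n)$. On the second branch we used $x\le\sqrt k\log n/\widetilde\sigma$.

Finally, $\alpha\sqrt nL\to0$ and $k/n\to1$. Therefore, for every $u'>u$,
$$\liminf_n\mathbb P\{\alpha\sqrt n\,\widehat q^*\le\sigma_*u'\}\ge H_c(u).$$
Let $u\uparrow u'$ and use the continuity of $H_c$. ∎

*Proof of Corollary 2.* Put $t_n=\sigma_*u/(\alpha\sqrt n)$, which tends to infinity, and $A_n=\{s>t_n\}$. Condition (4) gives $\alpha\sqrt n/\kappa(A_n)\to u$. A threshold at most $t_n$ excludes $A_n$, so Theorem 5 gives the upper bound for every valid threshold, including $\widehat q^*$. Theorem 6 gives the matching lower bound for $\widehat q^*$. ∎
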